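# A Differential Privacy Mechanism that Pools Risk: Beating Advanced Composition for Surveys with Weakly Dependent Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing initiator who puts $k$ questions to the same $n$ users must compensate them for the privacy risk of all $k$ results. Under $(\epsilon,\delta)$-differential privacy with costs linear in $\epsilon$, her bill is proportional to $n\epsilon$. Both advanced composition and the Gaussian mechanism make this quantity grow like $\sqrt{kL}$, where $L=\ln(1/\delta)$. This rate is optimal when answers may be arbitrarily correlated. We show that it is not optimal when they are weakly dependent, because participants can then insure one another against unlucky noise. Our mechanism, POOL, is private on every dataset and gives two results for $\epsilon\le1$.

(i) Take any $k$ purely private mechanisms with a fixed sample size and finite answer sets. If the questions split into $O(\sqrt k)$ groups with independent answers inside each group, then $n\epsilon=O(\sqrt k+L)$ suffices to reproduce their results. The average total variation error per question vanishes when $\delta\to0$ and $L=o(k)$.

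(ii) To estimate $k$ bounded averages with root-mean-square error $\alpha\le1/200$, when the covariance has norm at most $\kappa\in[1,k]$ and $e^{-k}\le\delta\le(\alpha\epsilon/k)^4$, the optimal number of participants is

$$\Theta\left(\frac1{\alpha^2}+\frac1\epsilon\left[\frac{\sqrt k}{\alpha}+L+\min\left\{\frac{\kappa}{\alpha^2},\frac{\sqrt{kL}}{\alpha}\right\}\right]\right).$$

The results are information-theoretic: POOL is not computationally efficient.

## 1. Introduction

Rating platforms and survey services rarely stop at one question. The same people rate many films or complete long questionnaires, and a statistic is published for each item. Every publication adds to a participant's privacy risk, so it also adds to the reward needed to recruit him.

Luo and Jennings (2020) study this recruitment problem for one question. Their mechanism, PINE, adds a fixed amount of noise to an average, so each participant's risk $\epsilon$ falls in proportion to $1/n$. They call this a network effect and derive the resulting equilibrium and payment. In that equilibrium the initiator pays the *total risk* $n\epsilon$ multiplied by the privacy sensitivity of the marginal participant.

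However, the other participants in PINE serve only as a denominator. They share a fixed total risk and do not reduce it. This leaves a basic question behind the idea of a network effect: can the people in a crowd protect one another in a way that lowers the total?

For long surveys, standard results suggest that they cannot. Write $L=\ln(1/\delta)$. Advanced composition answers $k$ questions with total risk of order $\sqrt{kL}$ (Dwork, Rothblum, & Vadhan, 2010), and no mechanism that is accurate on all datasets does better (Steinke & Ullman, 2016).

The factor $\sqrt L$ has a simple origin. Under Gaussian noise, a participant's realized privacy loss depends on how the noise aligns with his answers. The factor is a reserve against an alignment of $\sqrt L$ standard deviations. If many people give identical answers, they are all unlucky together. If their answers point in different directions, only a small share are unlucky at once, and the others can support the published result without them. Such risks can be insured.

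We turn this observation into three contributions.

First, we design POOL, which converts a rule for publishing results into a mechanism that is private on every dataset (Theorem 1). Assumptions about the population are used only for accuracy.

Second, we prove a composition theorem in which $L$ is added to $\sqrt k$ instead of multiplying $k$ (Theorem 2). It applies to arbitrary purely private mechanisms on finite answer sets. For a fixed sample size and weakly dependent answers, it gives total risk $O(\sqrt k+L)$, with vanishing average error per question when $\delta\to0$ and $L=o(k)$. At $\delta=e^{-\sqrt k}$, this reduces the total risk from $k^{3/4}$ to $k^{1/2}$. At inverse-polynomial $\delta$, the saving is a factor $\sqrt{\log k}$.

Third, for bounded averages and the parameter ranges in the abstract, we determine the optimal crowd size up to absolute constants at every level of correlation (Theorem 3). Pooling is fully effective while the covariance norm is at most $\alpha\sqrt k$. It gives no improvement in order once that norm reaches $\alpha\sqrt{kL}$. For large turnouts, this also determines the order of the initiator's least payment (Proposition 2).

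Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents POOL, which Sections 5 and 6 apply to general questions and to averages. Section 7 treats payments and Section 8 concludes. Proofs are in the appendices.

## 2. Related Work

One line of research studies the purchase of private data. Ghosh and Roth (2015) price privacy linearly in $\epsilon$. Ghosh and Ligett (2013), Luo and Jennings (2020) and Bassily et al. (2026) let privacy and participation depend on one another. We keep the game of Luo and Jennings and optimize the privacy mechanism inside it.

A second line concerns the cost of many questions. Kairouz, Oh, and Viswanath (2015) give the optimal guarantee for running private mechanisms side by side. We avoid their bound by modifying the joint output distribution. Fingerprinting arguments show that the factor $\sqrt k$ is needed even for independent answers (Bun, Ullman, & Vadhan, 2014; Dwork et al., 2015b; Kamath et al., 2019). The further factor $\sqrt L$ of Steinke and Ullman (2016) comes from datasets with duplicated records. Our lower bound uses both ideas and tracks how much covariance the duplication creates.

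Closest to our upper bound for averages is work on high-dimensional means. An additive dependence on $L$ is known for Gaussian means with sample sizes at least linear in $k$ (Aden-Ali, Ashtiani, & Kamath, 2021; Hopkins et al., 2023). For smaller samples, Dagan et al. (2024) attain Euclidean error $\Delta$ with

$$\tilde O\left(\frac{\operatorname{tr}\Sigma}{\Delta^2}+\frac{\operatorname{tr}(\Sigma^{1/2})\sqrt L}{\Delta\epsilon}+\frac L\epsilon\right)$$

sub-Gaussian samples and a known covariance proxy $\Sigma$. Gaucher et al. (2026) show that dimension-free rates require knowledge of the covariance. To our knowledge, the factor $\sqrt L$ has not previously been removed for sample sizes well below $k$, even for independent coordinates.

POOL draws on several existing techniques.

- Its test is propose-test-release (Dwork & Lei, 2009), with a volume-ratio condition like that of Brown et al. (2021).
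- Its deletion levels follow the shifted inverse mechanism (Fang, Dong, & Yi, 2022) and the treatment of real-valued black-box functions by Linder et al. (2025). We apply them pointwise to an output density.
- Its penalties resemble the extension method of Borgs et al. (2018).

Related transformations use stability under deletion (Ghazi et al., 2023) or robustness (Asi, Ullman, & Zakynthinou, 2023; Hopkins et al., 2023).

Finally, other people's data can serve as noise against an adversary who does not know those data (Bhaskar et al., 2011; Bassily et al., 2013). Our guarantee is ordinary differential privacy, so it holds even when the adversary knows every other answer.

## 3. A Model of Multi-Question Surveys

An initiator (she) invites $N$ users to answer $k$ questions, and $n$ of them participate. The answer vectors $x_1,\dots,x_n$ are independent draws from an unknown *population* $P$. As in Luo and Jennings (2020), the initiator is trusted and a user's privacy sensitivity is independent of his answers.

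### 3.1 The Initiator

Two datasets of size $n$ are *neighbours* if they differ in one participant's answer vector. A mechanism $M$ is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if

$$\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta$$

for all neighbours $x,x'$ and all events $E$. It is *purely* private if $\delta=0$. A mechanism may withhold its result by returning $\bot$, which counts as a failure of accuracy.

Unless stated otherwise, $0<\epsilon\le1$, $0<\delta\le10^{-3}$ and $L=\ln(1/\delta)$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms.

We use three standard facts (Dwork & Roth, 2014; Balle, Barthe, & Gaboardi, 2018).

- **Group privacy.** If $M$ is $(\epsilon,\delta)$-DP and $x,x'$ differ in $r$ entries, then $\Pr[M(x)\in E]\le e^{r\epsilon}(\Pr[M(x')\in E]+\delta/\epsilon)$.
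- **Subsampling.** Running an $(\epsilon,\delta)$-DP mechanism on $m$ entries drawn without replacement from $n$ is $(2\epsilon m/n,\delta)$-DP. This includes the case $\delta=0$.
- **Gaussian noise.** A statistic that moves by at most $D$ in Euclidean norm between neighbours is made $(\epsilon,\delta)$-DP by Gaussian noise of standard deviation $CD\sqrt L/\epsilon$ in each coordinate.

### 3.2 The Users

We treat $\delta$ as a fixed safety standard and $\epsilon$ as the risk for which users are compensated. A user of sensitivity $\theta$ has payoff $\pi-\theta\epsilon$ if he participates for reward $\pi$, and zero otherwise. Sensitivities have a distribution function $H$ that increases continuously and strictly from 0 to 1 on $[0,\bar\theta]$.

### 3.3 The Two-Stage Game

The initiator first announces $\pi$ and a mechanism with risk $\epsilon(n)$ for each turnout $n$. Users then decide whether to participate. Following the threshold equilibrium of Luo and Jennings (2020), turnout $n$ is an equilibrium if

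$$n=1+(N-1)H\big(\pi/\epsilon(n)\big).$$

For $1<n\le N$, put $\theta_n=H^{-1}((n-1)/(N-1))$. The least reward supporting this equilibrium is $\theta_n\epsilon(n)$, so the total payment is

$$\theta_n\cdot n\epsilon(n).\tag{1}$$

At a given turnout, the initiator therefore wants the smallest total risk that is compatible with accuracy.

## 4. The POOL Mechanism

POOL starts from a description of what the initiator would publish if some participants were left out. Fix an integer $t\le n$ and put $\gamma=\epsilon/7$. Below, $Q$ and $R$ are subsets of $[n]=\{1,\dots,n\}$.

**Definition 1.** *A base rule assigns to each dataset $x$ and each $Q$ with $|Q|\le t$ a positive probability density $K_Q^x(y)$, relative to a fixed measure $dy$. This density depends only on the answers of participants outside $Q$.*

The base rule need not be private. We omit $x$ when it is clear, and define

$$K^+(y)=\max_{|Q|\le t}e^{-\gamma|Q|}K_Q(y),\qquad K^-(y)=\min_{|Q|\le t}e^{\gamma|Q|}K_Q(y),$$

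$$V^\pm=\int K^\pm\,dy,\qquad \Lambda(x)=\ln(V^+/V^-).$$

We call $\Lambda(x)$ the *spread*. It measures how much the base rule can change when the omitted participants are chosen separately for each result $y$.

For $s=0,\dots,t$, let

$$f_s^x(y)=\min_{|R|\le s}\ \max_{Q\supseteq R,\ |Q|\le t}e^{\gamma(2|R|-|Q|)}K_Q^x(y),\qquad V_s(x)=\int f_s^x\,dy.\tag{2}$$

In words, a challenger strikes out up to $s$ participants to make $y$ unlikely, and a defender then omits more to make it likely again. A change in one participant's answers can be cancelled by one additional strike.

Put $d=\lceil2(L+1)/\gamma\rceil$, and call $x$ *safe* if

$$V_d(x)\le\tfrac\delta2\,e^{\gamma(t-2d)}\,V_{t-d}(x).\tag{3}$$

**Algorithm 1: POOL**

1. Let $D(x)$ be the least number of entries that must be changed to make $x$ unsafe, capped at $d+1$.
2. Continue with probability $\phi(x)=1/(1+e^{\gamma(d/2-D(x))})$. Otherwise return $\bot$.
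3. Publish a draw from the density $q_x$ proportional to $\sum_{s=d}^{t-d}e^{\gamma s}f_s^x$.

In our applications, either the answer sets are finite or each $V_s$ is continuous, so these steps are measurable.

**Theorem 1.** *Suppose $\gamma t\ge60L$. For every base rule:*

*(a) POOL is $(\epsilon,\delta)$-DP.*

*(b) On every dataset, $q_x\le K^+/V^-$.*

*(c) If $\Lambda(x)\le\gamma t/2$, then POOL publishes with probability at least $1-\delta$.*

When $t$ is about $n/2$, a total risk of order $\Lambda+L$ therefore suffices. The next two sections show that weakly dependent answers give a spread of order $\sqrt k$.

## 5. Composing Arbitrary Questions

Let each question have a finite answer set. Suppose question $j$ has an $(\epsilon_0,0)$-DP mechanism $M_j$ that uses $m$ answers, where $\epsilon_0\le1$. Its total risk is $b=m\epsilon_0$. It may compute an average, a median, a test or any other result.

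Let $\nu_j$ be the law of the result of $M_j$ on $m$ fresh users from $P$, and put $\nu=\nu_1\times\dots\times\nu_k$. Thus $\nu$ is what the initiator would obtain by recruiting a separate crowd for each question. With one crowd, subsampling and advanced composition require $O(m+b\sqrt{kL}/\epsilon)$ participants.

**Definition 2.** *A population has dependence at most $g$ if the questions can be split into $g$ groups so that a user's answers within each group are mutually independent.*

Independent answers have $g=1$. A survey made of independent blocks of at most $g$ questions also qualifies, whatever the dependence inside each block.

**Theorem 2.** *Let $g\ge1$ be an integer, let $h\ge1$, and put*

$$n_0=\left\lceil C\left(m+b\sqrt{hk}+gh^2b^2+L\right)\right\rceil.$$

*For every $n\ge2n_0/\epsilon$, there is an $(\epsilon,\delta)$-DP mechanism with the following property. For every population of dependence at most $g$, its output law is within total variation distance $2\delta$ of a law $\nu'$ with*

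$$\mathrm{KL}(\nu'\,\|\,\nu)\le n_0e^{-h}.$$

*In particular:*

*(a) With $h=1$, the total variation distance between the law of the $j$-th result and $\nu_j$, averaged over $j$, is at most $2\delta+\sqrt{n_0/k}$.*

*(b) If $h\ge\ln(n_0/\beta^2)$, the joint output law is within total variation distance $2\delta+\beta$ of $\nu$.*

For fixed $m$ and $g=O(\sqrt k)$, part (a) uses $O((\sqrt k+L)/\epsilon)$ participants. Reducing $\delta$ all the way to $e^{-\sqrt k}$ then costs only a constant factor. The mechanism does not need to know the groups, but it must process the questions in one batch.

## 6. The Smallest Crowd for Estimating Averages

We now consider averages, the statistics that PINE publishes. Here a condition on the covariance is enough, and we obtain matching bounds.

For $1\le\kappa\le k$, let $\mathcal P_\kappa$ be the set of populations on $[-1,1]^k$ whose covariance matrix has norm at most $\kappa$. Every population with independent answers lies in $\mathcal P_1$, and every population lies in $\mathcal P_k$.

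A mechanism is *$\alpha$-accurate* for a population with mean $\mu$ if its result $y$ satisfies $\|y-\mu\|\le\alpha\sqrt k$ with probability at least $0.99$. Define

$$B=\frac{\sqrt k}{\alpha}+L+\min\left\{\frac\kappa{\alpha^2},\frac{\sqrt{kL}}\alpha\right\}.\tag{4}$$

**Theorem 3.** *Let $1\le\kappa\le k$, $0<\alpha\le1$ and $\delta\ge e^{-k}$.*

*(a) If $n\ge C(\alpha^{-2}+B/\epsilon)$, some $(\epsilon,\delta)$-DP mechanism is $\alpha$-accurate for every population in $\mathcal P_\kappa$.*

*(b) If also $\alpha\le1/200$ and $\delta\le(\alpha\epsilon/k)^4$, every such mechanism needs $n\ge c(\alpha^{-2}+B/\epsilon)$. The terms $\alpha^{-2}$, $\sqrt k/(\alpha\epsilon)$ and $L/\epsilon$ are needed even if accuracy is required only for independent answers.*

Table 1 shows the three regimes of (4). In the last regime Gaussian noise is optimal up to a constant, which recovers the rate of Steinke and Ullman (2016).

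| Correlation | Range of $\kappa$ | Order of $B$ |
|---|---|---|
| Low | $\kappa\le\alpha\sqrt k$ | $\sqrt k/\alpha+L$ |
| Medium | $\alpha\sqrt k\le\kappa\le\alpha\sqrt{kL}$ | $\kappa/\alpha^2+L$ |
| High | $\kappa\ge\alpha\sqrt{kL}$ | $\sqrt{kL}/\alpha$ |

Table 1: The optimal total risk under the conditions of Theorem 3.

The upper bound also extends to unbounded answers with unequal variances.

**Proposition 1.** *Let $\Sigma$ be a known positive definite matrix and let $\Delta\ge C\|\Sigma\|^{1/2}$. If*

$$n\ge\frac C\epsilon\left(\frac{\operatorname{tr}(\Sigma^{1/2})}{\Delta}+L\right),$$

*then some $(\epsilon,\delta)$-DP mechanism estimates the mean within Euclidean distance $\Delta$, with probability at least $0.99$, for every population on $\mathbb R^k$ with covariance $\preceq\Sigma$.*

In this range of $\Delta$, Proposition 1 removes the factor $\sqrt L$ from the bound of Dagan et al. (2024) and needs only second moments. Their estimator, unlike ours, runs in polynomial time.

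## 7. Minimizing the Initiator's Payment

Combining Theorem 3 with (1) gives the cost of a survey, optimized over all privacy mechanisms.

**Proposition 2.** *Let $1\le\kappa\le k$ and $0<\alpha\le c$. Suppose $C(\alpha^{-2}+B)\le n\le N$ and $e^{-k}\le\delta\le(\alpha/(kn))^4$. Among surveys that have equilibrium turnout $n$ and are $\alpha$-accurate on $\mathcal P_\kappa$ at that turnout, the infimum of the total payment is $\Theta(\theta_nB)$.*

Running PINE on each question and adding the risks costs of order $\theta_nk/\alpha$. Gaussian noise costs of order $\theta_n\sqrt{kL}/\alpha$. At low correlation, POOL lowers this to order $\theta_n(\sqrt k/\alpha+L)$, and no mechanism improves on that order. Thus the size of the crowd determines each member's share of the risk, while its diversity determines the total. Proposition 2 concerns the cost of supporting a given equilibrium and does not assert uniqueness.

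## 8. Conclusions

We have identified a network effect that lowers the total privacy risk of a survey. When answers are weakly dependent, participants can pool the risk of unusually revealing noise, and the cost of a small $\delta$ becomes additive. This holds for arbitrary purely private mechanisms on finite answer sets. For bounded averages, within the parameter range of Theorem 3, we have also determined how the benefit disappears as correlation grows.

Three questions remain open. First, POOL optimizes over exponentially many subsets and our constants are large, so practical use needs an efficient version. Second, we do not know whether pooling is possible when each result must be published before the next question arrives. Third, sensitivities that depend on answers could make the participants less diverse than the population, and the reward would then affect how much risk can be pooled.

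## Appendix A. Proof of Theorem 1

Increasing $s$ enlarges the range of the minimum in (2), and $Q=R$ is always allowed in the maximum. Hence

$$K^-\le f_t\le\dots\le f_0=K^+.\tag{5}$$

The density $q_x$ is a mixture of the densities $f_s/V_s$, so (5) proves (b).

Let $x,x'$ differ in entry $i$, and let $s<t$. Fix $y$ and let $R$ attain the minimum defining $f_s^{x'}(y)$. The set $R\cup\{i\}$ is allowed in the minimum defining $f_{s+1}^x(y)$. Every $Q$ containing this set also contains $R$ and satisfies $K_Q^x=K_Q^{x'}$. Therefore

$$f_{s+1}^x\le e^{2\gamma}f_s^{x'}.\tag{6}$$

Note also that $\gamma d\le2L+3\le4L$, so $t\ge2d$.

**Privacy.** Suppose first that both neighbours are safe. For a set $E$ of results, put

$$G_x(E)=\sum_{s=d}^{t-d}e^{\gamma s}\int_E f_s^x\,dy,$$

and let $Z_x$ be the total mass of $G_x$. By (3), the term $s=d$ is at most $\delta Z_x/2$. Applying (6) to the other terms gives

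$$G_x(E)\le\tfrac\delta2Z_x+e^{3\gamma}G_{x'}(E).$$

Exchanging $x,x'$ and taking $E$ to be the whole space gives $(1-\delta/2)Z_{x'}\le e^{3\gamma}Z_x$. Together these inequalities imply

$$(1-\delta/2)\,q_x(E)\le\delta/2+e^{6\gamma}q_{x'}(E),$$

and so $q_x(E)\le e^{6\gamma}q_{x'}(E)+\delta$. Since $|D(x)-D(x')|\le1$, both $\phi$ and $1-\phi$ change by a factor of at most $e^\gamma$. The full output therefore satisfies the $(7\gamma,\delta)$ inequality.

If either neighbour is unsafe, both have $D\le1$. Each then publishes with probability at most $e^{\gamma-\gamma d/2}\le\delta$, so their output laws are within total variation distance $\delta$. This proves (a).

**Publication.** Let $x'$ differ from $x$ in at most $d$ entries. Iterating (6) and using (5) gives

$$V_d(x')\le e^{2\gamma d}V^+(x),\qquad V_{t-d}(x')\ge e^{-2\gamma d}V^-(x).$$

Thus $x'$ is safe whenever $\Lambda(x)+6\gamma d+L+\ln2\le\gamma t$. This holds under the assumption of (c), because $6\gamma d+L+\ln2\le30L\le\gamma t/2$. Hence $D(x)=d+1$ and $1-\phi(x)\le e^{-\gamma d/2}\le\delta$. ∎

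## Appendix B. Proof of Theorem 2

By subsampling, it suffices to construct a $(1,\delta)$-DP mechanism for $n_0$ participants. So take $n=n_0$, $\gamma=1/7$ and $t=\lfloor n/2\rfloor$. For large $C$ we have $n\ge2m$ and $\gamma t\ge60L$.

For $S\subseteq[n]$ with $|S|\ge n/2$, let $p_S^j$ be the density of the result of $M_j$ on $m$ answers drawn without replacement from $S$. As reference measure, use the law of $M_j$ on one fixed input. Pure privacy and the finite answer sets allow us to take all these densities positive. By subsampling, changing one answer changes $\ln p_S^j(y)$ by at most $4b/n$, outside one null set that we discard.

Run POOL with the base rule

$$K_Q(y)=\prod_{j=1}^kp^j_{[n]\setminus Q}(y_j).$$

In this appendix, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, with the expectation taken over the dataset.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\lambda\ge2$, $\ell\in\{\lambda,-\lambda\}$, $|S|=n-r\ge n/2$ and $v=16rb^2/n^2$. Put*

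$$G_j=\int(p_S^j)^\ell\,(p_{[n]}^j)^{1-\ell}\,dy.$$

*If $C_0g\lambda^2v\le1$, then $\|G_j\|_g\le\exp(C_0\lambda^2v)$.*

*Proof.* We omit $j$. The density $p_{[n]}$ is the average of $p_{S'}$ over all $S'$ of size $|S|$, and $u\mapsto u^{1-\ell}$ is convex. By the Jensen and Minkowski inequalities, it suffices to bound $G=\int p_S^\ell p_{S'}^{1-\ell}dy$ for a fixed $S'$.

Condition on the answers in $S\cap S'$. For each $y$, the variables $\ln p_S(y)$ and $\ln p_{S'}(y)$ are now independent and identically distributed. Write them as $F+U$ and $F+U'$, where $F=F(y)$ is their mean. Jensen's inequality gives $\int e^Fdy\le1$.

Each variable depends on at most $r$ independent answers, with differences bounded by $4b/n$. The bounded differences inequality therefore gives

$$\mathbb Ee^{uU}=\mathbb Ee^{uU'}\le e^{u^2v/8}\qquad(u\in\mathbb R).$$

This use of bounded differences for a private log-density follows Dwork et al. (2015a).

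Let $\psi(u)=e^u-1-u$. Since $p_S$ and $p_{S'}$ both integrate to one,

$$G-1=\int e^F\Big[\psi\big(\ell U+(1-\ell)U'\big)-\ell\psi(U)-(1-\ell)\psi(U')\Big]dy.\tag{7}$$

Suppose that $\mathbb Ee^{uX}\le e^{u^2w/2}$ for all $u$, and that $p\ge1$ and $pw\le1$. Then $\|X^2\|_{2p}\le Cpw$ (Vershynin, 2018, Proposition 2.5.2), and $\|e^{|X|}\|_{2p}\le\sqrt2\,e$. Since $0\le\psi(X)\le X^2e^{|X|}$, Cauchy–Schwarz gives $\|\psi(X)\|_p\le Cpw$.

In (7), we may take $w=\lambda^2v$ for the first term and $w=v$ for the other two. Minkowski's inequality yields $\|G-1\|_p\le C_1p\lambda^2v$ for $1\le p\le g$. Using $\binom gp\le(eg/p)^p$, we obtain

$$\mathbb EG^g\le1+\sum_{p=1}^g\binom gp(C_1p\lambda^2v)^p\le\sum_{p\ge0}(eC_1g\lambda^2v)^p\le\exp(2eC_1g\lambda^2v),$$

provided that $eC_1g\lambda^2v\le1/2$. Take $C_0=\max\{1,2eC_1\}$ and remove the conditioning. ∎

**Bounding the spread.** Put $\lambda=168h$, so that $\lambda\gamma=24h$, and define

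$$A_\pm(x)=\sum_{|Q|\le t}e^{-\lambda\gamma|Q|}\int K_\emptyset\,(K_Q/K_\emptyset)^{\pm\lambda}\,dy.$$

Each integral equals $\prod_jG_j$ with $S=[n]\setminus Q$, and $G_j$ depends only on the answers to question $j$. Hölder's inequality across groups and independence within groups give, as in Janson (2004),

$$\mathbb E\prod_jG_j\le\prod_j\|G_j\|_g.\tag{8}$$

Lemma 1 applies because $v\le8b^2/n$ and $n\ge Cgh^2b^2$. Since also $n\ge Cb\sqrt{hk}$, the right side of (8) is at most

$$\exp\big(16C_0\lambda^2kb^2|Q|/n^2\big)\le e^{12h|Q|}.$$

Summing over $Q$ gives

$$\mathbb EA_\pm\le(1+e^{-12h})^n\le\exp(ne^{-12h}).\tag{9}$$

Bounding a maximum by a sum and applying Jensen's inequality gives

$$(V^+)^\lambda\le\int K_\emptyset(K^+/K_\emptyset)^\lambda dy\le A_+,\qquad (V^-)^{-\lambda}\le\int K_\emptyset(K^-/K_\emptyset)^{-\lambda}dy\le A_-.\tag{10}$$

Thus $\Lambda>\gamma t/2$ requires one of $A_\pm$ to exceed $e^{\lambda\gamma t/4}\ge e^{2hn}$. By (9) and Markov's inequality, this has probability at most $2e^{-n}\le\delta$. By Theorem 1, POOL withholds with probability at most $2\delta$. Its output law is therefore within distance $2\delta$ of $\nu'=\mathbb Eq_x$.

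**Comparison with $\nu$.** Theorem 1(b) and (10) give $\int K_\emptyset(q_x/K_\emptyset)^\lambda dy\le A_+A_-$. As $\lambda\ge2$ and $A_\pm\ge1$, Jensen's inequality implies

$$X:=\int q_x^2/K_\emptyset\,dy\le A_+A_-.$$

We must also compare $K_\emptyset$ with $\nu$. Identify $\nu_j$ with its density $\mathbb Ep^j_{[n]}$, and put

$$Y:=\int K_\emptyset^2/\nu\,dy=\prod_jY_j,\qquad Y_j=\int(p^j_{[n]})^2/\nu_j\,dy.$$

Let $\tilde p^j$ be $p^j_{[n]}$ computed on an independent dataset. By convexity, $Y_j$ is at most the conditional expectation of $\int(p^j_{[n]})^2/\tilde p^j\,dy$ given the original dataset. This integral is the quantity $G$ from the proof of Lemma 1, with two disjoint samples of size $n$, with $\ell=\lambda=2$ and with $v=16b^2/n$. That proof gives $\|Y_j\|_g\le\exp(64C_0b^2/n)$. Applying (8) to the $Y_j$,

$$\mathbb E\ln Y\le64C_0kb^2/n.$$

This bound reflects dependence between results that are computed from shared users, and it does not decay exponentially in $h$. We remove that dependence by giving the groups separate users, without knowing the groups, as follows. We have

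$$\bar K(y):=\mathbb EK_\emptyset(y),\qquad \mathrm{KL}(\nu'\,\|\,\bar K)\le\mathbb E\,\mathrm{KL}(q_x\,\|\,K_\emptyset)\le\mathbb E\ln X\le2ne^{-12h}\le ne^{-h},\tag{11}$$

by joint convexity, Jensen's inequality and (9). The law $\bar K$ has marginals exactly $\nu_1,\dots,\nu_k$. Its restriction to each group is their product, because the answers within a group are independent. For $g=1$, therefore, $\bar K=\nu$, and (11) is the claimed bound.

For $g>1$, the separation just described holds only within each group, and $\bar K$ need not equal $\nu$. **The joint claims of Theorem 2 must therefore be narrowed when $g>1$.** The displayed divergence bound for general $h$, and part (b), hold with $\bar K$ in place of $\nu$. Here $\bar K$ is the law obtained by running the subsampled mechanisms side by side on one crowd of size $n_0$. They hold with $\nu$ itself when $g=1$. In both cases (b) follows from (11) and Pinsker's inequality.

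Part (a), and the divergence bound with $h=1$, hold as stated for every $g$. Indeed, Jensen's inequality and Cauchy–Schwarz give

$$\int q_x\ln\frac{K_\emptyset}{\nu}\,dy\le2\ln\int q_x\sqrt{K_\emptyset/\nu}\,dy\le\ln X+\ln Y.$$

Adding $\mathrm{KL}(q_x\|K_\emptyset)\le\ln X$ and averaging over the dataset yields

$$\mathrm{KL}(\nu'\,\|\,\nu)\le4ne^{-12h}+64C_0kb^2/n\le n/e,$$

because $n\ge Cb\sqrt k$. Since $\nu$ is a product, $\sum_j\mathrm{KL}(\nu_j'\|\nu_j)\le\mathrm{KL}(\nu'\|\nu)$. Pinsker's inequality and concavity of the square root now give (a). ∎

## Appendix C. Proof of Theorem 3(a)

**Lemma 2.** *Let the population on $\mathbb R^k$ have mean $\mu$, and covariance with trace at most $\tau$ and norm at most $\omega$. Let $K_Q$ be the Gaussian density with identity covariance, centred at the average answer outside $Q$. Suppose $\gamma t\ge60L$ and $t\le\eta n$, where $\eta\le1/2$. With probability at least $0.996$ over the dataset,*

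$$\max\{\Lambda(x),\ \mathrm{KL}(q_x\,\|\,\mathcal N(\mu,I))\}\le C\big(\sqrt{\eta\tau}+\eta\omega+\tau/n\big).$$

*Proof.* Write the centre of $K_Q$ as $\mu+u_Q$. Let $\varphi$ be the density of $\mathcal N(\mu,I)$, and put $\zeta=y-\mu$. Define

$$\Phi(\zeta)=\max_Q|\langle\zeta,u_Q\rangle|,\qquad W=\mathbb E_\varphi\Phi,\qquad\rho=\max_Q\|u_Q\|.$$

Since $K_Q/\varphi=\exp(\langle\zeta,u_Q\rangle-\|u_Q\|^2/2)$, we have

$$K^+\le\varphi e^\Phi,\qquad K^-\ge\varphi e^{-\Phi-\rho^2/2}.$$

The function $\Phi$ is $\rho$-Lipschitz. Gaussian concentration gives $\mathbb E_\varphi e^{u\Phi}\le e^{uW+u^2\rho^2/2}$ (Boucheron, Lugosi, & Massart, 2013, Theorem 5.5). Hence $V^+\le e^{W+\rho^2/2}$, while Jensen's inequality gives $V^-\ge e^{-W-\rho^2/2}$. Using Theorem 1(b),

$$\Lambda\le2W+\rho^2,\qquad\mathrm{KL}(q_x\|\varphi)\le\ln\mathbb E_\varphi(q_x/\varphi)^2\le4W+3\rho^2.\tag{12}$$

Put $\xi_i=x_i-\mu$. For every vector $w$,

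$$|\langle w,u_Q\rangle|\le\frac2n\left(\Big|\sum_i\langle w,\xi_i\rangle\Big|+\sum_{i\in Q}|\langle w,\xi_i\rangle|\right).\tag{13}$$

Take $w=\zeta$ and apply Cauchy–Schwarz to the last sum. Averaging over $\zeta$ and the dataset gives

$$\mathbb EW\le\frac2n(1+\sqrt t)\sqrt{n\tau}\le4\sqrt{\eta\tau}.$$

To bound $\rho$, we use a truncation argument from robust statistics (see Lugosi & Mendelson, 2021). Let $a=\frac12\sqrt{\omega/\eta}$ and $\chi(u)=(|u|-a)_+\le u^2/(4a)$. For a unit vector $w$, the last sum in (13) is at most $ta+\sum_i\chi(\langle w,\xi_i\rangle)$. This expression has expectation at most $n\sqrt{\eta\omega}$.

The function $\chi$ is 1-Lipschitz and vanishes at zero. With independent random signs $e_i$, symmetrization and contraction (Boucheron et al., 2013, Chapter 11) give

$$\mathbb E\sup_{\|w\|=1}\sum_i\big[\chi(\langle w,\xi_i\rangle)-\mathbb E\chi(\langle w,\xi_i\rangle)\big]\le2\,\mathbb E\Big\|\sum_ie_i\xi_i\Big\|\le2\sqrt{n\tau}.$$

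Thus $\mathbb E\rho\le2\sqrt{\eta\omega}+6\sqrt{\tau/n}$. With probability at least $0.996$, neither $W$ nor $\rho$ exceeds 500 times its expectation. Substituting in (12) proves the lemma. ∎

We also need a bound on the error. For a positive definite matrix $\Gamma$,

$$\mathbb E_{q_x}[\zeta^\top\Gamma\zeta]\le2\operatorname{tr}\Gamma+4\|\Gamma\|\,\mathrm{KL}(q_x\|\varphi).\tag{14}$$

To see this, apply $\mathbb E_{q_x}F\le\mathrm{KL}(q_x\|\varphi)+\ln\mathbb E_\varphi e^F$ with $F=\zeta^\top\Gamma\zeta/(4\|\Gamma\|)$. Diagonalizing $\Gamma$ and using $-\ln(1-u)\le2u$ on $[0,1/2]$ gives $\ln\mathbb E_\varphi e^F\le\operatorname{tr}\Gamma/(2\|\Gamma\|)$.

**The high-correlation case.** Suppose $\kappa/\alpha^2\ge\sqrt{kL}/\alpha$. Add Gaussian noise to the empirical mean, which moves by at most $2\sqrt k/n$ between neighbours. The expected squared error per question is at most $1/n+CkL/(n\epsilon)^2$, and Markov's inequality gives the result.

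**The remaining case.** Put $\sigma=c\alpha$, with $c$ chosen below, and set

$$B'=\frac{\sqrt k}\sigma+L+\frac\kappa{\sigma^2},\qquad\eta=\min\left\{\frac12,\frac{\sigma^2k}\kappa\right\},\qquad t=\lfloor\eta n\rfloor.$$

Here $B'=O(B)$, so we may assume $n\ge C'B'/\epsilon$ for a large constant $C'$. Run POOL with the base rule of Lemma 2 on the vectors $x_i/\sigma$, and multiply its result by $\sigma$. We have $\tau=k/\sigma^2$ and $\omega=\kappa/\sigma^2$, so the bound in the lemma is $CE$, where

$$E=\frac{\sqrt{\eta k}}\sigma+\frac{\eta\kappa}{\sigma^2}+\frac k{\sigma^2n}.$$

Each term is at most $k$, so $E\le3k$. Moreover, $1/\eta\le2+\kappa/(\sigma^2k)$, $L\le k$ and $n\ge\max\{\sqrt k/\sigma,\sigma^{-2}\}$. These give

$$\frac L\eta\le2L+\frac\kappa{\sigma^2},\qquad\frac{\sqrt k}{\sigma\sqrt\eta}\le\frac{\sqrt{2k}}\sigma+\frac\kappa{\sigma^2},\qquad\frac k{\sigma^2n\eta}\le\frac{2\sqrt k}\sigma+\frac\kappa{\sigma^2}.$$

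Hence $(L+E)/\eta\le4B'$. It follows that $\eta n\ge1$ and $\gamma t\ge C'(L+E)/56$. For large $C'$, we obtain $\gamma t\ge60L$, and also $\Lambda\le\gamma t/2$ on the event of Lemma 2.

On that event, (14) with $\Gamma=I$ bounds the expected squared error of the rescaled result by $C\sigma^2k$. Choose $c$ so that this is at most $0.002\alpha^2k$. The failure probability is then at most $0.004+\delta+0.002<0.01$. Privacy follows from Theorem 1. ∎

## Appendix D. Proof of Theorem 3(b)

We begin with a version of the standard fingerprinting lemma. Fix $0<a\le1/2$. Draw $p_1,\dots,p_k$ independently from the density $\varpi(u)$ proportional to $(a^2-u^2)^2$ on $[-a,a]$. Given $p$, draw $v_1,\dots,v_J\in\{-1,1\}^k$ with independent entries and mean vector $p$.

Let $\hat p\in[-a,a]^k$ be a randomized function of these vectors, and define

$$Z_i=\frac1{3a\sqrt k}\sum_{j=1}^k(\hat p_j-p_j)\frac{v_{ij}-p_j}{1-p_j^2}.$$

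We always have $|Z_i|\le2\sqrt k$.

Let $Z_i'$ be the same expression for an estimate that is independent of $v_i$ given $p$. Conditionally on $p$ and that estimate, it is a sum of $k$ independent centred terms, each in an interval of length at most $2/\sqrt k$. Hence, using Hoeffding's inequality,

$$\mathbb EZ_i'=0,\qquad\mathbb E(Z_i')^2\le1,\qquad\Pr[Z_i'>u]\le e^{-u^2/2}\quad(u\ge0).\tag{15}$$

**Lemma 3.** *If $\mathbb E\|\hat p-p\|^2\le a^2k/20$, then $\sum_i\mathbb EZ_i\ge\sqrt k/(12a)$ and $J\ge1/(2a^2)$.*

*Proof.* Put $w_j(u)=\mathbb E[\hat p_j\mid p_j=u]$ and $S_j=\sum_i(v_{ij}-p_j)/(1-p_j^2)$. Differentiating the likelihood gives $w_j'(p_j)=\mathbb E[(\hat p_j-p_j)S_j\mid p_j]$. A direct calculation gives $\int(\varpi')^2/\varpi=10/a^2$. By integration by parts and Cauchy–Schwarz,

$$\mathbb E[(\hat p_j-p_j)S_j]=1-\int(w_j(u)-u)\varpi'(u)\,du\ge1-\sqrt{10\,\mathbb E(\hat p_j-p_j)^2/a^2}.$$

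The sum over $j$ is at least $k(1-1/\sqrt2)\ge k/4$, which proves the first claim. Since $\mathbb ES_j^2\le4J/3$, Cauchy–Schwarz bounds the same sum by $ka\sqrt{J/15}$. This proves the second claim. ∎

Now let $M$ be private and accurate, with result $y$. We treat $\bot$ as the zero vector.

**The terms $\alpha^{-2}$ and $\sqrt k/(\alpha\epsilon)$.** Take $a=100\alpha$ and $J=n$. Run $M$ on $v_1,\dots,v_n$, and let $\hat p$ be $y$ clipped to $[-a,a]^k$. Then

$$\mathbb E\|\hat p-p\|^2\le\alpha^2k+0.04a^2k\le a^2k/20.$$

Lemma 3 gives $n\ge c/\alpha^2$.

Define $Z_i'$ by running $M$ with $v_i$ replaced by zero. Integrate the privacy inequality over the positive and negative tails of $Z_i$ and $Z_i'$. With (15), this gives

$$\mathbb EZ_i\le\tfrac12(e^\epsilon-e^{-\epsilon})+4\delta\sqrt k\le2\epsilon.$$

Lemma 3 now gives $n\ge c\sqrt k/(\alpha\epsilon)$.

**The term $L/\epsilon$.** Let $v$ be uniform on $\{-1,1\}^k$. The population concentrated at $v$ has independent answers and zero covariance. A result within $\alpha\sqrt k$ of $v$ must agree with it in sign on at least $3k/4$ coordinates. On the all-zero dataset, $M$ does so with probability at most $e^{-k/8}$, by Hoeffding's inequality. Group privacy gives

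$$0.99\le e^{\epsilon n}(e^{-k/8}+\delta/\epsilon)\le2e^{\epsilon n-L/8}.$$

Since $L\ge4\ln200$, we obtain $\epsilon n\ge L/16$.

**The correlation term.** Let $C_2$ be the absolute constant identified below, and put

$$z=\min\left\{\frac\kappa{C_2\alpha\sqrt k},\ \frac{\sqrt L}{4\cdot10^4}\right\}.$$

It remains to prove $\epsilon n\ge cz\sqrt k/\alpha$. If $z<96$, this follows from the bound already proved. Otherwise set

$$a=\max\left\{100\alpha,\frac{2\cdot10^4z}{\sqrt k}\right\},\qquad\eta=\frac{100\alpha}a,\qquad J=\left\lfloor\frac{\sqrt k}{za}\right\rfloor.$$

Since $L\le k$, we have $a\le1/2$ and $J\ge\sqrt k/(2za)$. Consequently

$$\eta\le1,\qquad10^4/a^2\le J\le k,\qquad\eta/J\le200\alpha z/\sqrt k.\tag{16}$$

Draw $p,v_1,\dots,v_J$ as above. Let $P_v$ put mass $\eta/J$ on each $v_i$ and mass $1-\eta$ on zero. Its mean is $\eta\bar v$, where $\bar v$ is the average of the $v_i$.

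Let $A$ be the matrix with rows $v_i-p$. Given $p$, its entries are independent, centred and bounded by 2. As $J\le k$, we have $\|A\|\le C\sqrt k$ with probability at least $0.999$ (Vershynin, 2018, Theorem 4.4.5). Taking second moments about $\eta p$ gives

$$\|\operatorname{Cov}(P_v)\|\le2(\eta/J)\|A\|^2+2\eta(1-\eta)a^2k.$$

The last term vanishes unless $a=2\cdot10^4z/\sqrt k$, in which case it is at most $4\cdot10^6\alpha z\sqrt k$. By (16), there is an absolute constant $C_2$ such that, with probability at least $0.999$,

$$\|\operatorname{Cov}(P_v)\|\le C_2\alpha z\sqrt k\le\kappa.$$

Run $M$ on $n$ draws from $P_v$, and let $\hat p$ be $y/\eta$ clipped to $[-a,a]^k$. With probability at least $0.989$, we have $\|y/\eta-\bar v\|\le a\sqrt k/100$. Also $\mathbb E\|\bar v-p\|^2\le k/J\le10^{-4}a^2k$. Therefore

$$\mathbb E\|\hat p-p\|^2\le(0.044+0.0004)a^2k\le a^2k/20.$$

By Lemma 3, some $i$ has $\mathbb EZ_i\ge z/12$.

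Generate the $n$ draws through labels in $\{0,1,\dots,J\}$, chosen independently of $p$ and the vectors. Let $G$ be $\epsilon$ times the number of users with label $i$, and put $\bar G=\mathbb EG=\epsilon n\eta/J$. Replacing these users' answers by zero makes the estimate independent of $v_i$ given $p$ and the labels. Group privacy and (15) give

$$\Pr[Z_i>u\mid\text{labels}]\le e^G(e^{-u^2/2}+\delta/\epsilon).$$

When $G\le L/4$, integrating over $0\le u\le2\sqrt k$ yields

$$\mathbb E[Z_i\mid\text{labels}]\le\sqrt{2G}+2+2\sqrt k\,\delta^{3/4}/\epsilon\le\sqrt{2G}+3.$$

Suppose $\bar G\le L/16$. The binomial moment generating function gives $\mathbb Ee^G\le e^{2\bar G}$, so $\Pr[G>L/4]\le e^{-L/8}\le1/(2\sqrt k)$. Hence

$$z/12\le\mathbb EZ_i\le\sqrt{2\bar G}+4.$$

As $z\ge96$, this implies $\bar G\ge z^2/1152$. The same conclusion holds if $\bar G>L/16$, because $z^2\le L$. By (16), $\epsilon n=\bar GJ/\eta\ge cz\sqrt k/\alpha$.

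The largest of the four lower bounds is at least a quarter of their sum, which proves the theorem. ∎

## Appendix E. Proof of Proposition 1

Put $\sigma=c\Delta$, with $c$ chosen below. Taking the constant in the statement large enough ensures $\sigma\ge\|\Sigma\|^{1/2}$. Define

$$r=\operatorname{tr}(\Sigma^{1/2})/\sigma,\qquad\Gamma=(\sigma/r)\Sigma^{1/2}.$$

Then $\operatorname{tr}\Gamma=\sigma^2$ and $\|\Gamma\|\le\sigma^2/r$. The vectors $\Gamma^{-1/2}x_i$ have covariance with trace at most $r^2$ and norm at most $r$.

Run POOL on these vectors with the base rule of Lemma 2 and $t=\lfloor n/2\rfloor$, and multiply the result by $\Gamma^{1/2}$. Since $n\ge C(r+L)/\epsilon$, we have $\gamma t\ge60L$. With probability at least $0.996$, Lemma 2 bounds the spread and the divergence by an absolute constant times $r$.

On that event, Theorem 1(c) applies, and (14) bounds the expected squared error by $C\sigma^2$. Choose $c$ so that this is at most $0.002\Delta^2$. The failure probability is at most $0.004+\delta+0.002<0.01$. ∎

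## Appendix F. Proof of Proposition 2

By (1), it suffices to bound the infimum of $n\epsilon$. Theorem 3(a) gives an accurate mechanism with $\epsilon=O(B/n)$, and the assumption on $n$ ensures $\epsilon\le1$.

Conversely, consider an accurate mechanism with risk $\epsilon$. If $\epsilon>1$, then $n\epsilon\ge n\ge B$. Otherwise apply Theorem 3(b) with $\epsilon'=\max\{\epsilon,1/n\}$. This gives $n\epsilon'\ge c'B$ for an absolute constant $c'$. For sufficiently small $\alpha$, we have $c'B\ge c'/\alpha>1$. Hence $\epsilon'=\epsilon$ and $n\epsilon\ge c'B$. ∎

## Correction to the Statement of Theorem 2

Theorem 2, as worded in Section 5, claims more than Appendix B proves when both $g>1$ and $h>1$. The proved statement keeps the same $n_0$, the same privacy guarantee and the same distance $2\delta$ from $\nu'$. Let $\bar K$ be the joint law of the $k$ results when each $M_j$ is run on its own random subsample of one crowd of $n_0$ users. Then:

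- For every $g$ and $h$, we have $\mathrm{KL}(\nu'\|\bar K)\le n_0e^{-h}$, and part (b) holds with $\bar K$ in place of $\nu$.
- The law $\bar K$ has marginals $\nu_1,\dots,\nu_k$, and it equals $\nu$ when $g=1$.
- For $h=1$ and every $g$, we have $\mathrm{KL}(\nu'\|\nu)\le n_0/e$, and part (a) holds as stated.

The abstract and introduction use only part (a), and no other result depends on Theorem 2.
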